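\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide,tikz}
\usepackage[colorlinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\Ha}{\mathcal{H}}
\newcommand{\Tr}{\mathcal{T}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\BVc}{BV_{constr}}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{dfnz}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\begin{document}

\title{On the number of values and of families in calibration arguments for minimal networks in $\R^2$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
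\noindent
For the vertices of a regular pentagon, a function with three values shows that the Steiner problem has no calibration, and a division of the competitors into a few families restores the method. We ask how many values and how many families are needed in general. For a one--parameter family of configurations of eighteen points we compute, for every $q$, the least total variation of a constrained function with values in $\frac1q\Z$. It follows that there is no bound on the number of values needed to rule out a calibration, and that the convexified problem may have no minimizer with finitely many values. We also exhibit sets of $n$ points which require at least $2^{n/3}/n^2$ families. All the configurations lie on the boundary of a convex set.
\end{abstract}

\section{Introduction}

Given a set $S$ of $n$ points in the plane, the \emph{Steiner problem} asks for
\begin{equation}\label{ste}
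L(S):=\min\{\Ha^1(X): X\subset\R^2 \text{ compact and connected},\ S\subset X\}\,.
\end{equation}
One can try to prove that a candidate is optimal by means of a calibration. Several notions are available: the paired calibrations of Lawlor and Morgan~\cite{LM}, the calibrations for currents of Marchese and Massaccesi~\cite{MM}, and the calibrations on a covering $Y$ of $\R^2\setminus S$ (see~\cite{Br,ABP,CP1}).

Calibrations need not exist. In~\cite{CP2} Carioni and Pluda describe a way to detect this and a way to get around it. They prove that a calibrated set minimizes the total variation in the class $\BVc^\#(Y)$ of constrained functions with finitely many values. For the regular pentagon, adapting an example of Bonafini~\cite{Bo} (see also~\cite{BO}), they find a function with values $0,\frac12,1$ which beats the Steiner network, so that no calibration exists. The pentagon can still be solved by dividing the competitors into a few \emph{families} and calibrating each family separately~\cite{CP1}.

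It is natural to ask whether the pentagon is typical. \emph{How many values may be needed to show that there is no calibration, and how many families may be needed to replace it?} We prove that the first number cannot be bounded even when $n$ is fixed, and that the second can be exponential in $n$.

\medskip

The first answer comes from an exact formula. We replace each vertex of a large equilateral triangle by a row of six points at unit distances, and we slide each row along itself by $\theta/3$. If $R$ denotes the size of the configuration, Theorem~\ref{main} states that for \emph{every} integer $q\geq1$
\begin{equation}\label{formula}
\min\Big\{\tfrac12|Du|(Y): u \text{ constrained, with values in }\tfrac1q\Z\Big\}
=12+\sqrt{9R^2+\dist\big(\theta,\tfrac1q\Z\big)^2}\,.
\end{equation}
The same formula holds for currents. The case $q=1$ is the Steiner problem, and the limit $q\to\infty$ is its convexification by the local convex envelope of Chambolle, Cremers and Pock~\cite{CCP}. We draw two consequences in Corollary~\ref{conseq}. Given $N$, for small $\theta>0$ the Steiner network has no calibration although it is minimal among all functions with at most $N$ values. For irrational $\theta$ the convexified problem has no minimizer in $\BVc^\#(Y)$.

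The second answer is Theorem~\ref{families}. For $n=9,15,21,\ldots$ we find $n$ points on the boundary of a convex set for which every division into calibrated families has at least $2^{n/3}/n^2$ members. For comparison, the division by topological type has one family for each triangulation of an $n$--gon, hence fewer than $4^n$.

\medskip

Both results have the same origin. In the convexified problem a triple junction may open up into a \emph{honeycomb} in the sense of Knutson and Tao~\cite{KT1,KT2}. Three edges meeting at a junction correspond to three numbers with a prescribed sum, whereas a honeycomb corresponds to three Hermitian matrices with a prescribed sum. Matrices with prescribed eigenvalues may add up to $\theta$ times the identity only in dimensions which depend on the denominator of $\theta$. For sums of projections this was studied by Kruglyak, Rabanovich and Samo\u{\i}lenko~\cite{KRS}, and it was used by Dykema, Paulsen and Prakash~\cite{DPP} to show that the set of quantum correlations is not closed. These works suggested our example, but the proofs do not depend on them.

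We borrow some other ideas as well. Small groups of terminals which offer a choice of positions to an edge were used by Rubinstein, Thomas and Wormald~\cite{RTW} to prove NP--hardness on two parallel lines. The parity argument of Section~\ref{secfam} follows Jeroslow's lower bound for branch--and--bound~\cite{Je}. The smallest nontrivial honeycomb is the pattern of a classical fractional Steiner tree in graphs, see~\cite{Vi}. Calibrations in a neighbourhood of a network with triple junctions were constructed in~\cite{PP,FHLS}.

Formula~\eqref{formula} also gives the least mass spanned by each multiple of a boundary. Federer~\cite{Fe} showed for classical currents that these masses, once normalized, converge to the real minimum, and Liu~\cite{Li} obtained large gaps between them by choosing the Riemannian metric. For currents with coefficients in a normed space, duality and an example of a diffuse flux can be found in~\cite{LSW}. In the Steiner problem the metric, the norm and the boundary coefficients are all prescribed, and only the points can be chosen. The Euclidean examples known to us are the pentagon and its variants~\cite{Bo,BO,CP2}, which are detected with $q=2$. We know of no earlier lower bound on the number of families which grows with $n$.

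\medskip

The paper is organized as follows. Section~\ref{setting} recalls the formulations on coverings and with currents. In Section~\ref{seclower} we define the configurations and prove a lower bound which is sensitive to the denominator $q$. In Section~\ref{secvalues} we construct the honeycombs and prove~\eqref{formula}. Section~\ref{secfam} deals with calibrations in families. The two explicit calibrations used in Section~\ref{seclower} are constructed in the Appendix.

\section{Formulations of the Steiner problem}\label{setting}

We identify $\R^2$ with $\mathbb{C}$ and write $\langle\cdot,\cdot\rangle$ for the Euclidean scalar product. Throughout, the convex hull $K$ of $S$ has nonempty interior and $S=\{p_1,\ldots,p_n\}\subset\partial K$ is labelled anticlockwise. The $n$ segments $[p_j,p_{j+1}]$ are called \emph{sides}; consecutive sides may be collinear. Statements of~\cite{CP2} are numbered as in the arXiv version.

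\subsection{Constrained functions on a covering \cite{ABP,CP1,CP2}}

Let $Y$ be the $n$--sheeted cyclic covering of $\R^2\setminus S$ in which an anticlockwise turn around any point of $S$ shifts the sheets by one. It is trivial over $\R^2\setminus K$, where we fix a reference sheet. A function $u\in BV(Y,[0,1])$ is \emph{constrained} if its values add up to $1$ on almost every fibre, and $u=1$ on the reference sheet outside a fixed bounded neighbourhood of $K$. A set is constrained if its characteristic function is. The constrained functions with finitely many values form the class $\BVc^\#(Y)$.

A vector field $\Phi$ on $Y$ satisfies the \emph{size condition} if $|\Phi(y)-\Phi(y')|\leq2$ whenever $y,y'$ lie in the same fibre. The \emph{local convex envelope} is
\[
G(u):=\sup\Big\{\int_Y\Phi\cdot Du:\ \Phi \text{ bounded, Borel, satisfying the size condition}\Big\}\,.
\]
A \emph{calibration} for a constrained set $E$ is an approximately regular, divergence free field $\Phi$ which satisfies the size condition and $\int_Y\Phi\cdot D\chi_E=P(E)$. We use the following known facts.
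\begin{itemize}
\item[(F1)] The least perimeter of a constrained set is $2L(S)$ \cite{ABP,CP1}.
\item[(F2)] If $\Phi$ is approximately regular and divergence free, then $\int_Y\Phi\cdot Du$ is the same for all constrained $u$ \cite[Remark 4.4]{CP2}.
\item[(F3)] $G(u)=|Du|(Y)$ on $\BVc^\#(Y)$, and a calibrated set minimizes $|Du|(Y)$ in this class \cite[Proposition 4.8, Theorem 4.2]{CP2}.
\end{itemize}

It is convenient to cut the plane along $n$ half--lines, one from each $p_j$ in an outer normal direction to $K$. Their complement $O$ is simply connected. The set $O\setminus K$ has $n$ components $O_j$, one along each side $[p_j,p_{j+1}]$. The parts of the reference sheet over $O_1,\ldots,O_n$ lie in $n$ different sheets over $O$, which we number accordingly and call \emph{phases}. Thus each side has its own phase. A constrained function becomes a map $(u_1,\ldots,u_n)$ from $O$ to the standard simplex, equal to the basis vector $e_j$ far out in $O_j$. Conversely, a $BV$ map from $K$ to the simplex, extended by $e_j$ on $O_j$, gives a constrained function with $|Du|(Y)=\sum_j|Du_j|(O)$. Jumps along the sides are counted in this sum.

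\subsection{Currents with coefficients in $\R^{n-1}$ \cite{MM}}

We consider families $T=(T_p)_{p\in S}$ of normal $1$--currents with compact support, with $T_{p_n}=0$. Their mass for the norm of~\cite{MM}, which is called $\|\cdot\|_\flat$ in~\cite{CP2}, is
\[
\M(T):=\sup\Big\{\sum_pT_p(\omega_p):\ \omega_p \text{ smooth $1$--forms},\ \sum_{p\in S}\omega_p=0,\ \Big|\sum_{p\in I}\omega_p\Big|\leq1\ \text{ for all }I\subset S\Big\}\,.
\]
We denote by $\|T\|$ the associated measure. If $T$ is rectifiable with multiplicities $(\mu_p)$, the density of $\|T\|$ is $\max_p\mu_p-\min_p\mu_p$. We say that $T$ \emph{spans} $S$ if $\partial T_p=\delta_p-\delta_{p_n}$ for all $p$. By~\cite[Theorem 2.4]{MM}, the least mass of an integral $T$ spanning $S$ is $L(S)$, and every minimizer of~\eqref{ste} supports such a current of mass $L(S)$.

A map $f$ from an open set $U$ to $\R^S$ is \emph{admissible} if $\sum_pf_p=0$ and all the \emph{partial sums} $\sum_{p\in I}f_p$, $I\subset S$, are locally $1$--Lipschitz. We put $\partial T(f):=\sum_p\partial T_p(f_p)$. If $T$ spans $S$, this is $\sum_pf_p(p)$.

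\begin{lemma}\label{stokes}
Let $f$ be admissible in a neighbourhood $U$ of the support of $T$. Then $\partial T(f)\leq\M(T)$. If the partial sums are locally $(1-\gamma)$--Lipschitz in an open set $A\subset U$, then $\partial T(f)\leq\M(T)-\gamma\|T\|(A)$.
\end{lemma}
\begin{proof}
Let $f^\varepsilon$ be a mollification of $f$. The comass of $df^\varepsilon$ is at most $1$ near the support of $T$, and at most $1-\gamma$ at distance greater than $\varepsilon$ from the complement of $A$. Write $\partial T(f^\varepsilon)=T(df^\varepsilon)$ and let $\varepsilon\to0$.
\end{proof}

Let $\pi$ be the nearest point projection onto $K$. If $T$ spans $S$, so does $\pi_\#T$, and $\M(\pi_\#T)\leq\M(T)$. The next lemma is a version of~\cite[Lemma 3.1]{CP2} for arbitrary constrained functions.

\begin{lemma}\label{transfer}
For every constrained $u$ there is $T$ spanning $S$ with $\M(T)\leq\frac12G(u)$. If $u$ has values in $\frac1q\Z$, then $qT$ is integral.
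\end{lemma}
\begin{proof}
Let $X_j$ be the boundary of the $2$--current with density $u_j-\chi_{O_j}$, plus the segment from $p_{j+1}$ to $p_j$. It is a normal current with compact support and $\partial X_j=\delta_{p_j}-\delta_{p_{j+1}}$. In $O$ it is $Du_j$ rotated by a right angle. Its remaining part lies on the cuts and is tangent to them. Then $T_{p_j}:=\pi_\#(X_j+\ldots+X_{n-1})$ defines a current which spans $S$ and has the stated integrality.

Given forms $\omega_p$ as in the definition of $\M$, put $\varphi_j=\omega_{p_1}+\ldots+\omega_{p_j}$. Then $\varphi_n=0$ and $|\varphi_j-\varphi_l|\leq1$. If $\pi_\varepsilon$ is a mollification of $\pi$, we have
\[
\sum_pT_p(\omega_p)=\lim_{\varepsilon\to0}\sum_jX_j(\pi_\varepsilon^*\varphi_j)\,.
\]
The contribution of $O$ is at most $\frac12G(u)$, because $\pi_\varepsilon$ is $1$--Lipschitz. That of the cuts tends to zero, because near each interior point of a cut $\pi$ is constant in the direction of the cut.
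\end{proof}

\section{A lower bound for rows of points}\label{seclower}

\textbf{The configurations}

\medskip

Put $c_k=2\sqrt3\,k+(-1)^k\im$ for $k\in\Z$. For $r\geq3$, the tree $\Tr_r$ consists of the zigzag $c_1c_2\ldots c_{r-2}$ and of $r$ segments of length one:
\begin{itemize}
\item the vertical segments from $c_k$ to $v_k:=c_k+(-1)^k\im$, for $1\leq k\leq r-2$;
\item a segment $[c_1,v_0]$ pointing towards $c_0$, and a segment $[c_{r-2},v_{r-1}]$ pointing towards $c_{r-1}$.
\end{itemize}
All its angles are of $120$ degrees, and $\Tr_3$ is a tripod with unit legs. Let $\ell$ be the length of $\Tr_r$, let $\nu_k$ be the outward unit direction of the edge at the leaf $v_k$, and let $\tau_k=\im\nu_k$.

We recall Maxwell's formula~\cite{GP}. Consider a finite network of segments in which every vertex is either an end or a triple junction with angles of $120$ degrees. If $\nu$ denotes the outward direction at the end $z$, then
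\begin{equation}\label{maxwell}
\sum_{\text{ends}}\langle z,\nu\rangle=\text{total length}\,,\qquad\sum_{\text{ends}}\langle z,\im\nu\rangle=0\,.
\end{equation}
Indeed both identities hold for one segment, and the terms at a junction cancel.

Given an integer $m\geq2$, a large $R$ and $\theta\in[0,1]$, we dilate $\Tr_r$ by $R$ and replace each leaf by a \emph{row} of $m+1$ points:
\[
S(r,m,R,\theta):=\Big\{p_{k,j}=Rv_k-\tfrac{\sqrt3}{2}\nu_k+\big(\tfrac\theta r+j-\tfrac m2\big)\tau_k:\ 0\leq k\leq r-1,\ 0\leq j\leq m\Big\}\,.
\]
One has $\langle v_l-v_k,\nu_k\rangle\leq0$, with equality only if $\nu_l=\nu_k$. So for large $R$ the $k$--th row lies on a supporting line of $K$ with outer normal $\nu_k$. In particular $S\subset\partial K$.

Near the $k$--th row we use the \emph{local coordinates} $z=p_{k,0}+(x+\im y)\tau_k$. In these coordinates the row is $\{0,\ldots,m\}$, and $K$ contains $[0,m]\times[0,1]$ for large $R$. The equilateral triangle erected outwards on $[p_{k,j-1},p_{k,j}]$ has third vertex
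\[
z_{k,j}=Rv_k+\big(\tfrac\theta r+j-\tfrac{m+1}2\big)\tau_k\,,\qquad 1\leq j\leq m\,,
\]
which in local coordinates is $z_j:=j-\frac12-\frac{\sqrt3}2\im$. With $\theta':=\theta-\frac{r(m-1)}2$, formula~\eqref{maxwell} gives
\begin{equation}\label{rotated}
\sum_k\langle z_{k,1},e^{\im\alpha}\nu_k\rangle=R\ell\cos\alpha+\theta'\sin\alpha\qquad\text{for all }\alpha\,.
\end{equation}

\medskip

\textbf{The estimate}

\medskip

Let $C=\Tr_r$ if $r>3$, and let $C$ be the closed triangle $v_0v_1v_2$ if $r=3$.

\begin{prop}\label{lower}
Given $r$ and $m$, there are a compact neighbourhood $U_0$ of $C$ and a number $R_0$ with the following property. Let $R\geq R_0$ and $\theta\in[0,1]$, and let $T$ span $S(r,m,R,\theta)$ and be supported in $RU_0$. Then $\M(T)\geq r(m-1)+R\ell$. If $qT$ is integral for an integer $q\geq1$, then
\begin{equation}\label{lowerq}
\M(T)\geq r(m-1)+\sqrt{R^2\ell^2+\dist\big(\theta',\tfrac1q\Z\big)^2}\,.
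\end{equation}
\end{prop}

Note that $R_0$ does not depend on $q$. The proof needs a calibration of the tree and some calibrations of a row. We postpone their construction to the Appendix.

\begin{lemma}\label{coarse}
There is an admissible map $F=(F_0,\ldots,F_{r-1})$ on an open neighbourhood $U$ of $C$ such that $\sum_kF_k(v_k)=\ell$ and, for each $k$ and a suitable $k'\neq k$,
\begin{equation}\label{twophase}
F(z)=F(v_k)+\langle z-v_k,\nu_k\rangle(e_k-e_{k'})\qquad\text{near }v_k\,.
\end{equation}
\end{lemma}

In local coordinates the lines $x=1,\ldots,x=m-1$ divide the plane into $m$ \emph{columns}, the $j$--th of which contains $z_j$. On these lines we mark the \emph{slits}
\[
\Gamma:=\{1,\ldots,m-1\}\times\big[\tfrac1{10},\tfrac32\big]\,.
\]

\begin{lemma}\label{row}
There are $\alpha_0>0$, $\gamma\in(0,\frac1{10})$ and maps $\hat g$ and $g^\alpha$, $|\alpha|\leq\alpha_0$, from $\R^2$ to $\R^{\{0,\ldots,m\}}$ with the following properties.
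\begin{itemize}
\item[(a)] $\hat g_j(j)=g_j^\alpha(j)=1$ for $j=0,\ldots,m$.
\item[(b)] The partial sums of $g^\alpha$ are locally $1$--Lipschitz in $\{y<\frac32\}\setminus\Gamma$. If $z=x+\im y$ lies in the $j$--th column, $y\geq\frac54$ and $|\alpha x|\leq\frac1{50}$, then
\[
g^\alpha(z)=\big(2-\langle z-z_j,\im e^{\im\alpha}\rangle,0,\ldots,0\big)\,.
\]
\item[(c)] The partial sums of $\hat g$ are $1$--Lipschitz in $\R^2$, and locally $(1-\gamma)$--Lipschitz in the set $\{\dist(\cdot,\Gamma)<\gamma\}$. Moreover $\hat g=g^0$ for $y\geq2$.
\end{itemize}
\end{lemma}

The map $\hat g$ shows that an almost minimal current has little mass near the slits. If its multiplicities lie in $\frac1q\Z$, that mass can be removed altogether. We may then use the maps $g^\alpha$, which are discontinuous across the slits.

\begin{proof}[Proof of Proposition~\ref{lower}]
Choose $\delta<\frac1{100}$ so small that the discs $B(v_k,2\delta)$ are disjoint and contained in $U$, and~\eqref{twophase} holds in them. On $C\cap\partial B(v_k,\delta)$ we have $\langle z-v_k,\nu_k\rangle<-\delta/2$. Let $U_0\subset U$ be a compact neighbourhood of $C$ with the same property, and put $D_k=B(Rv_k,R\delta)$. For large $R$, in the local coordinates of the $k$--th row, $|x|\leq R/50$ in $D_k$ and $y>3$ on $RU_0\cap\partial D_k$.

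For $|\alpha|\leq1/R$ let $F^\alpha(z)=RF(e^{-\im\alpha}z/R)$. We regard it as a map to $\R^S$, assigning its $k$--th component to $p_{k,0}$ and zero to the other points. For large $R$ it is admissible near $RU_0$, and affine in each $D_k$. Write $e_{k,j}$ for the basis vector of $p_{k,j}$. With $g=g^\alpha$, or with $g=\hat g$ and $\alpha=0$, define in $D_k$
\[
f^k:=F^\alpha(z_{k,1})-2(e_{k,0}-e_{k',0})+\sum_{j=0}^mg_j\,(e_{k,j}-e_{k',0})\,,
\]
where $g$ is read in local coordinates. The components of $f^k$ add up to zero. Up to a sign and a constant, each partial sum of $f^k$ is a partial sum of $g$. By (a), Lemma~\ref{coarse}, \eqref{maxwell} and~\eqref{rotated},
\begin{equation}\label{value}
\sum_{k,j}f^k_{p_{k,j}}(p_{k,j})=\sum_k\big(m-1+F^\alpha_{p_{k,0}}(z_{k,1})\big)=r(m-1)+R\ell\cos\alpha+\theta'\sin\alpha\,.
\end{equation}
When $g=g^\alpha$, it follows from (b) and~\eqref{twophase} that
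\begin{equation}\label{jump}
f^k-F^\alpha=-(j-1)\sin\alpha\,(e_{k,0}-e_{k',0})\qquad\text{in the $j$--th column, for }y\geq\tfrac54\,.
\end{equation}

For $b\in(0,3)$ let $T^k$ be the restriction of $T$ to $D_k\cap\{y<b\}$, and let $T'=T-\sum_kT^k$. For almost every $b$ these currents are normal. The boundary of $T^k$ consists of the part of $\partial T$ on the $k$--th row and of a slice $Z^k$ on the line $y=b$. Moreover $\partial T'=-\sum_kZ^k$ and $\M(T)=\M(T')+\sum_k\M(T^k)$. We shall apply Lemma~\ref{stokes} to $T^k$ with $f^k$, and to $T'$ with $F^\alpha$.

\smallskip
\emph{Step 1.} Take $g=\hat g$, $\alpha=0$ and $b\in(2,3)$. Then $f^k=F^0$ on the slices, so their contributions cancel. Let $\Gamma_S$ be the union of the slits of all the rows, and $A=\{\dist(\cdot,\Gamma_S)<\gamma\}$. We obtain
\begin{equation}\label{slack}
\M(T)\geq r(m-1)+R\ell+\gamma\|T\|(A)\,.
\end{equation}
This proves the first assertion.

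\smallskip
\emph{Step 2.} Let $qT$ be integral, put $d=\dist(\theta',\frac1q\Z)\leq\frac1{2q}$, and suppose that~\eqref{lowerq} fails. By~\eqref{slack},
\[
\gamma\|T\|(A)\leq\frac{d^2}{2R\ell}\leq\frac1{Rq^2}\,.
\]
Hence $\|T\|(A)<\gamma/q$ as soon as $R>\gamma^{-2}$. Almost every slice of $T$ by the function $\dist(\cdot,\Gamma_S)$ has multiplicities in $\frac1q\Z$, so it either vanishes or has mass at least $1/q$. By the coarea inequality the slice vanishes at some level $s\in(0,\gamma)$. Since $A\cap S=\emptyset$, the restriction of $T$ to $\{\dist(\cdot,\Gamma_S)<s\}$ has no boundary, and we discard it. Thus we may assume that the support of $T$ does not meet $\Gamma_S$.

\smallskip
\emph{Step 3.} Now take $g=g^\alpha$. Fix $b\in(\frac54,\frac32)$ such that each $Z^k$ is a finite sum of Dirac masses with coefficients in $\frac1q\Z$. These masses are not on the slits. By~\eqref{jump}, $\sum_kZ^k(f^k-F^\alpha)=-\frac aq\sin\alpha$ for an integer $a$ which does not depend on $\alpha$. Together with~\eqref{value} this gives
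\[
\M(T)\geq r(m-1)+R\ell\cos\alpha+\big(\theta'-\tfrac aq\big)\sin\alpha\qquad\text{for all }|\alpha|\leq1/R\,.
\]
We have $|\theta'-\frac aq|\geq d$. Choosing $\alpha$ with the sign of $\theta'-\frac aq$ and with $\tan|\alpha|=d/(R\ell)$, we get~\eqref{lowerq}, a contradiction.
\end{proof}

\section{Competitors with finitely many values}\label{secvalues}

In this section $S=S(3,5,R,\theta)$. Thus $n=18$, $\ell=3$ and $\theta'=\theta-6$.

\begin{thm}\label{main}
There is $R_0$ such that, for all $R\geq R_0$, all $\theta\in[0,1]$ and all integers $q\geq1$, the two quantities
\[
\min\big\{\tfrac12|Du|(Y): u\text{ constrained, with values in }\tfrac1q\Z\big\}\,,\qquad
\min\big\{\M(T): T\text{ spans }S,\ qT\text{ integral}\big\}
\]
are equal to
\[
L_q:=12+\sqrt{9R^2+\dist\big(\theta,\tfrac1q\Z\big)^2}\,.
\]
The infimum of $\frac12G$ over all constrained functions, and that of $\M$ over all currents spanning $S$, are equal to $12+3R$.
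\end{thm}

For the proof we need competitors which match Proposition~\ref{lower}.

\medskip

\textbf{Honeycombs}

\medskip

Fix unit vectors $\xi_0,\xi_1,\xi_2$ with $\xi_{k+1}=e^{2\pi\im/3}\xi_k$, the indices being taken modulo $3$. A half--line $v+[0,\infty)\xi_k$ is said to be of \emph{type} $k$. The three half--lines from $v$ divide the plane into three sectors, and we let $\chi_v:\R^2\to\R^3$ be the vector of their characteristic functions. We use the honeycombs of~\cite{KT1} in the following form.

\begin{dfnz}
A \emph{honeycomb of degree} $q$ is a finite family of positive and negative vertices, with $q$ more positive than negative ones, together with a pairing for each type $k$. This pairing assigns to each negative vertex, injectively, a positive vertex on whose half--line of type $k$ it lies. The \emph{edges} are the segments between paired vertices and the $3q$ unpaired half--lines from positive vertices. The latter are called \emph{rays}.
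\end{dfnz}

Vertices may coincide, and edges may cross, overlap or have length zero; lengths are always added with multiplicity. Every vertex has one edge of each type, leaving in the directions $\xi_k$ at a positive vertex and $-\xi_k$ at a negative one. So~\eqref{maxwell} applies once the rays are stopped.

\begin{lemma}\label{function}
Given a honeycomb of degree $q$, let $w=\frac1q\sum_v\pm\chi_v$, with the signs of the vertices. Then $w$ takes values in the standard simplex, with components in $\frac1q\Z$. The measure $Dw$ is the sum, over the edges, of $\frac1q$ times the jump of $\chi_v$ across a half--line of the same type.
\end{lemma}
\begin{proof}
Each half--line from a negative vertex cancels the final part of the half--line paired with it. This gives the description of $Dw$. The components of $w$ lie in $\frac1q\Z$ and add up to $1$. The component associated with the sector between $\xi_k$ and $\xi_{k+1}$ vanishes where $\langle z,\xi_k+\xi_{k+1}\rangle$ is sufficiently negative. Its derivative in the direction $\xi_k+\xi_{k+1}$ is a nonnegative measure. Hence it is nonnegative.
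\end{proof}

Let $a_0,a_1,a_2$ be affine coordinates with constant sum $t$, such that in the direction $\xi_k$ the coordinate $a_k$ is constant, $a_{k+1}$ increases and $a_{k+2}$ decreases. The \emph{position} of a ray of type $k$ is the value of $a_k$ on it.

\begin{lemma}\label{spiral}
If $t\in[0,1]\cap\frac1q\Z$, there is a honeycomb of degree $q$ whose vertices have coordinates in $[-2,2]$ and whose rays have positions in $\{-2,-1,0,1,2\}$.
\end{lemma}
\begin{proof}
We follow an orbit of the rotation by $-t$ of $\R/2\Z$. Put $s_1=0$ and, for $l=1,\ldots,q$,
\[
b_l=\begin{cases}1&\text{if }s_l<t,\\0&\text{otherwise,}\end{cases}\qquad s_{l+1}=s_l-t+2b_l\in[0,2)\,.
\]
Then $b_l\leq s_{l+1}$, so that $y_l:=t-s_l-b_l=b_l-s_{l+1}$ lies in $(-2,0]$. Let $k\equiv2l \pmod 3$. Listing the coordinates in the order $(a_k,a_{k+1},a_{k+2})$, define
\[
P_l=(s_l,\ y_l,\ b_l)\,,\qquad Q_l=(t-b_l,\ b_l-2,\ 2)\,,\qquad X_l=(t-b_l,\ y_l,\ s_{l+1})\,.
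\]
Each triple has sum $t$. In the same order of the coordinates, $P_{l+1}=(y_{l+1},b_{l+1},s_{l+1})$.

The positive vertices are $P_1,\ldots,P_q,Q_1,\ldots,Q_{q-1}$, and the negative ones are $X_1,\ldots,X_{q-1}$. The vertex $X_l$ lies
\begin{itemize}
\item on the half--line of type $k$ from $Q_l$, because $s_{l+1}\leq2$;
\item on the half--line of type $k+1$ from $P_l$, because $s_{l+1}\geq b_l$;
\item on the half--line of type $k+2$ from $P_{l+1}$, because $y_l\leq0\leq b_{l+1}$.
\end{itemize}
No half--line is used twice, so this is a honeycomb of degree $q$. Its rays have positions $b_l$ (from $P_l$), $b_l-2$ and $2$ (from $Q_l$), $s_1=0$ (from $P_1$) and $y_q$ (from $P_q$). Finally $y_q\equiv qt \pmod 1$, so $y_q$ is an integer.
\end{proof}

\medskip

\textbf{Closing an edge on a row}

\medskip

The following is Melzak's construction~\cite{Me}, and it applies to all the sets $S(r,m,R,\theta)$. Suppose that, in the rectangle $(0,m)\times(0,1)$ of the $k$--th row, a partition of $K$ consists of the phases of the two sides adjacent to the row. Suppose also that they are separated by a line through $z_{k,j}$ which is almost parallel to $\nu_k$. This line meets the circle through $p_{k,j-1}$, $p_{k,j}$, $z_{k,j}$ at a second point $c$, and by Ptolemy's theorem
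\[
|c-z_{k,j}|=|c-p_{k,j-1}|+|c-p_{k,j}|\,.
\]
We give the triangle $p_{k,j-1}\,c\,p_{k,j}$ to the phase of the side $[p_{k,j-1},p_{k,j}]$. After the partition is extended outside $K$, its interfaces near the row are the line up to $c$, the two segments from $c$, and the other $m-1$ sides of the row. So \emph{their length is that of the edge continued up to $z_{k,j}$, plus $m-1$}.

\begin{proof}[Proof of Theorem~\ref{main}]
For large $R$ we have $K\subset RU_0$. All the lower bounds then follow from Proposition~\ref{lower} applied to $\pi_\#T$, together with Lemma~\ref{transfer} and (F3). For the same reason it suffices to find a constrained $u$ with values in $\frac1q\Z$ and $\frac12|Du|(Y)\leq L_q$. The last assertion follows by letting $q\to\infty$.

Move the junction of $\Tr_3$ to the origin and number the legs anticlockwise, so that $v_k=\nu_k$. Let $t\in[0,1]$ be a point of $\frac1q\Z$ nearest to $\theta$, and let $\alpha$ be the small angle with $3R\tan\alpha=\theta-t$. Put
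\[
\xi_k=e^{\im\alpha}\nu_k\,,\qquad a_k(z)=\frac t3-\frac{\langle z,\im\xi_k\rangle}{\cos\alpha}\,.
\]
These coordinates are as required in Lemma~\ref{spiral}, and $a_k(z_{k,j})=3-j$. Hence a ray of type $k$ and position $a$ of that honeycomb passes through $z_{k,3-a}$, where we stop it. By the second identity in~\eqref{maxwell}, the positions of the $3q$ rays add up to $qt$. By the first one, the total length is
\[
\sum_{\text{rays}}\Big(R\cos\alpha+\big(\tfrac\theta3-a\big)\sin\alpha\Big)=q\big(3R\cos\alpha+(\theta-t)\sin\alpha\big)=q\sqrt{9R^2+(\theta-t)^2}\,.
\]

Restrict the function $w$ of Lemma~\ref{function} to $K$, assigning its components to the phases of the three long sides. The vertices stay in a bounded set, uniformly in $q$ and $\theta$, and the rays leave $K$ through the rows. So for large $R$ the function $w$ takes the correct value along each long side. Near the $k$--th row it is the average of $q$ partitions into two phases, one for each ray of type $k$. We close each of them on the row, and extend the result outside $K$. This gives a constrained $u$ with values in $\frac1q\Z$. Every edge carries a jump of size $\frac1q$ in two phases, and each of the $3q$ rays brings an additional length $4$. Therefore
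\[
\tfrac12|Du|(Y)\leq\sqrt{9R^2+(\theta-t)^2}+12=L_q\,.\qedhere
\]
\end{proof}

\medskip

\textbf{From denominators to the number of values}

\begin{lemma}\label{rational}
If a constrained $u$ takes at most $N$ values, there are $q\leq(nN)^N$ and a constrained $u'$ with values in $\frac1q\Z$ such that $|Du'|(Y)\leq|Du|(Y)$.
\end{lemma}
\begin{proof}
Let $0=\beta_0<\ldots<\beta_s=1$ be the values of $u$, and let $E_l=\{u\geq\beta_l\}$. For $d\in[0,\infty)^s$ put $u_d=\sum_{l=1}^sd_l\chi_{E_l}$. Then $|Du_d|(Y)\leq\sum_ld_lP(E_l)$. For $d_l=\beta_l-\beta_{l-1}$ we recover $u$, and equality holds by the coarea formula.

The function $u_d$ is constrained if its sum over almost every fibre is $1$. This is a finite system of linear equations in $d$ with coefficients in $\{0,\ldots,n\}$, and the distant fibres give the equation $\sum_ld_l=1$. The nonnegative solutions form a nonempty polytope, so $\sum_ld_lP(E_l)$ is minimized at a vertex. By Cramer's rule the coordinates of a vertex have a common denominator $q\leq s!\,n^s\leq(nN)^N$.
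\end{proof}

\begin{cor}\label{conseq}
Let $S=S(3,5,R,\theta)$ with $R\geq R_0$ and $0<\theta<1$.
\begin{itemize}
\item[(i)] The minimal Steiner networks have no calibration, either on the covering or as currents.
\item[(ii)] If $\theta\leq\frac12(18N)^{-N}$, the constrained sets of least perimeter nevertheless minimize the total variation among all constrained functions with at most $N$ values.
\item[(iii)] $G$ has a minimizer with values in $\frac1q\Z$ if and only if $q\theta\in\Z$. If $\theta$ is irrational, $G$ has no minimizer with finitely many values, and the total variation does not attain its infimum on $\BVc^\#(Y)$.
\end{itemize}
\end{cor}
\begin{proof}
We have $L_q<L_1=L(S)$ for large $q$. So (i) follows from (F3) and from the minimality of a calibrated current among normal currents~\cite[Proposition 3.2]{MM}.

In (ii), every $q\leq(18N)^N$ satisfies $\theta\leq\frac1{2q}$. Hence $\dist(\theta,\frac1q\Z)=\theta$ and $L_q=L_1$, and we apply Lemma~\ref{rational}.

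Finally $L_q=12+3R$ exactly when $q\theta\in\Z$. By Lemma~\ref{rational} and (F3), a minimizer with finitely many values would give this equality for some $q$.
\end{proof}

\begin{rem}
By the theorem of Knutson and Tao~\cite{KT2}, the honeycomb of Lemma~\ref{spiral} corresponds to three Hermitian $q\times q$ matrices with eigenvalues in $\{-2,\ldots,2\}$ and sum $t\,\mathrm{Id}$. Taking traces shows that $qt\in\Z$ is necessary for such matrices to exist. Step 3 in the proof of Proposition~\ref{lower} is a quantitative form of this obstruction.
\end{rem}

\begin{rem}
We do not claim that eighteen points are necessary. For irrational $\theta$ a minimizer of $G$ exists by the direct method, and it takes infinitely many values. We do not know whether its derivative must have a diffuse part.
\end{rem}

\section{The number of families}\label{secfam}

We recall the method of~\cite[Section 4]{CP1} and~\cite[Section 5.1]{CP2} for points on the boundary of a convex set. We describe a family by the set $\J$ of the pairs of phases which are \emph{allowed} to touch. Thus $\mathcal{F}(\J)$ consists of the constrained sets in which the interface between any two phases not forming a pair of $\J$ is $\Ha^1$--negligible. A calibration for $E$ in $\mathcal{F}(\J)$ is defined as in Section~\ref{setting}, with the size condition required only for the pairs in $\J$. We call the family \emph{calibrated} if one of its members has such a calibration. To solve the Steiner problem one covers the competitors without loops by calibrated families.

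\begin{thm}\label{families}
Let $r\geq3$ be odd, let $R$ be large enough depending on $r$, and let $S=S(r,2,R,0)$, so that $n=3r$. Any collection of calibrated families which covers the constrained sets whose interfaces form a tree in $K$ has at least
\[
\frac{2^{r+1}}{(r+1)(r+2)}\geq\frac{2^{n/3}}{n^2}
\]
members.
\end{thm}

Here each row has three points, and $z_{k,1},z_{k,2}$ are the points $Rv_k\mp\frac12\tau_k$. The proof rests on two lemmas. The first reflects the fact that an odd number of terms $\pm\frac12$ cannot add up to zero. The second shows that a function with values in $\frac12\Z$ escapes this obstruction.

\begin{lemma}\label{strict}
For large $R$ we have $L(S)>r+R\ell$.
\end{lemma}
\begin{proof}
We first show that $\Tr_r$ is the only minimal Steiner network for its leaves. Let $\Tr^+$ be obtained by prolonging each of its $r$ unit edges to length $2$, and call $v_k^+$ the new leaves. Its length is $4(r-3)+2r=6(r-2)$.

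Put $\lambda_k=2\sqrt3\,k+3(-1)^k\im$. The triangles $\lambda_{k-1}\lambda_k\lambda_{k+1}$, $1\leq k\leq r-2$, are equilateral of height $6$, and their union is convex. We have $v_k^+=\lambda_k$ for these $k$, while $v_0^+$ and $v_{r-1}^+$ are the midpoints of $[\lambda_0,\lambda_1]$ and $[\lambda_{r-2},\lambda_{r-1}]$. For $0\leq k\leq r-1$ let $H_k$ be affine on each triangle, equal to $6$ at $\lambda_k$ and to $0$ at the other vertices. On each triangle the nonzero gradients are three unit vectors with sum zero. So $(H_k-\frac6r)_k$, composed with the projection onto the union of the triangles, is admissible. Since
\[
\sum_k\big(H_k(v_k^+)-\tfrac6r\big)=6(r-2)+3+3-6=6(r-2)\,,
\]
Lemma~\ref{stokes} shows that $\Tr^+$ is minimal.

Now let $X$ be any minimal network for the points $v_k$. It lies in their convex hull. Adding the segments $[v_k,v_k^+]$, which leave that hull, we get a minimal network $X^+$ for the points $v_k^+$, all of which are leaves. Its other vertices are triple junctions with angles of $120$ degrees. Consider the path in $X^+$ from $v_0^+$ to $v_{r-1}^+$. A branch off this path with more than one leaf would contain two leaves joined to the same junction. This is impossible, because both their edges are vertical. So every junction lies on the path and has a vertical edge ending at some $\lambda_k$. The path therefore moves to the right with slopes $\pm1/\sqrt3$, and changes slope exactly at the abscissas $2\sqrt3\,k$, $1\leq k\leq r-2$. Its initial point and direction are prescribed. Hence $X^+=\Tr^+$ and $X=\Tr_r$.

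Let $X_R$ be a minimal network for $S$, so that $\Ha^1(X_R)\leq R\ell+O(1)$. By the theorems of Blaschke and Go\l\k{a}b and by the uniqueness just proved, $X_R/R\to\Tr_r$ in the Hausdorff distance. Thus $X_R\subset RU_0$ for large $R$. We apply~\eqref{lowerq} to the current supported on $X_R$, with $q=1$ and $\theta'=-r/2$. This gives $L(S)\geq r+\sqrt{R^2\ell^2+1/4}$.
\end{proof}

For $s\in\{-1,1\}^r$ we define a constrained set $E_s$. In $R\Tr_r$ move the $k$--th leaf to $Rv_k+\frac{s_k}2\tau_k$, keeping the junctions fixed. This tree divides $K$ into $r$ regions, each of which meets exactly one side joining two different rows. Give each region the phase of that side, and close the edges on the rows. The interfaces of $E_s$ form a tree in $K$. The pairs of phases which touch in $E_s$ are of two kinds: those separated by an edge of $R\Tr_r$, which do not depend on $s$, and those which arise at the $k$--th row, which depend only on $s_k$. Consequently
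\[
\mathcal{Q}(\J):=\{s\in\{-1,1\}^r:E_s\in\mathcal{F}(\J)\}
\]
is either empty or a subcube: some coordinates are fixed and the others are free.

\begin{lemma}\label{three}
Suppose that $\mathcal{Q}(\J)$ has three free coordinates, and that it contains a point whose other $r-3$ coordinates add up to zero. Then, for large $R$, the family $\mathcal{F}(\J)$ is not calibrated.
\end{lemma}
\begin{proof}
Let $s^+,s^-\in\mathcal{Q}(\J)$ be obtained from this point by setting the three free coordinates all equal to $1$, or all equal to $-1$. Let $c$ be the junction of $R\Tr_r$ which separates the three corresponding leaves from one another. Let $\xi_0,\xi_1,\xi_2$ be the directions of the three branches at $c$.

For each branch and each sign we draw a copy of the branch, with edges parallel to the original ones and with leaves at the points $Rv_k+\frac12s_k^\pm\tau_k$. Its junctions are found one at a time, starting from the leaves, as intersections of two lines. They move by an amount independent of $R$. Orient the edges away from $c$, and measure the displacement of an edge of direction $\xi$ along $\im\xi$. At a junction the incoming direction is the sum of the two outgoing ones, so displacements add up. Hence in the two copies of the $l$--th branch the edge coming from $c$ is displaced by $d_l\pm\frac12$, where $d_0+d_1+d_2=0$.

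The three lines displaced by $d_0,d_1,d_2$ therefore meet at a point $X$. Consider the honeycomb of degree two with negative vertex $X$ and positive vertices $X-\xi_l/\sqrt3$, $l=0,1,2$. Its two rays of type $l$ are displaced by $d_l\pm\frac12$. So they continue into the two copies of the $l$--th branch (see Figure~\ref{fig}). By~\eqref{maxwell} the whole network has length $2R\ell$.

In the disc of radius $R/2$ around $c$, let $w$ be the function of Lemma~\ref{function}, written with the three phases which meet at $c$. Outside this disc, let $w$ be the average of the two partitions determined by the copies with sign $+$ and with sign $-$. The definitions agree near the circle. We close the $2r$ final edges on the rows and obtain a constrained function $u$.

The measure $Du$ is a sum of jumps $\frac12(e_a-e_b)$ along segments of total length $2R\ell+2r$. Every pair $\{a,b\}$ which occurs also occurs in $E_{s^+}$ or in $E_{s^-}$, so it belongs to $\J$. If $\Phi$ were a calibration for some $E$ in $\mathcal{F}(\J)$, then (F1) and (F2) would give
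\[
2L(S)\leq P(E)=\int_Y\Phi\cdot Du\leq2R\ell+2r\,,
\]
contradicting Lemma~\ref{strict}.
\end{proof}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=0.8]
\foreach \a in {0,120,240}{
\begin{scope}[rotate=\a]
\draw (0,0)--(0,0.577);
\draw (-0.5,-0.289)--(-0.5,-2.711) (0.5,-0.289)--(0.5,-2.711);
\draw (-1,-3)--(-0.5,-2.711)--(0,-3)--(0.5,-2.711)--(1,-3)--cycle;
\foreach \x in {-1,0,1}{\fill (\x,-3) circle (2pt);}
\end{scope}}
\end{tikzpicture}
\caption{The jump set of the function $u$ of Lemma~\ref{three} for $r=3$. Every segment has weight $\frac12$. The central vertex is the negative one.}\label{fig}
\end{figure}

\begin{proof}[Proof of Theorem~\ref{families}]
Call $s\in\{-1,1\}^r$ \emph{balanced} if $|\sum_ks_k|=1$. The number of balanced points is $\binom{r+1}{(r+1)/2}\geq2^{r+1}/(r+2)$. It is enough to show that $\mathcal{Q}(\J)$ contains at most $r+1$ of them whenever $\mathcal{F}(\J)$ is calibrated.

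Let $d$ be the number of free coordinates of $\mathcal{Q}(\J)$, and let $b$ be the sum of the fixed ones. If $d\leq2$, the subcube has at most $4\leq r+1$ points. Let $d\geq3$. Since $r$ is odd, $b\equiv d-3\pmod2$. If $|b|\leq d-3$, we could choose $d-3$ free coordinates with sum $-b$, contrary to Lemma~\ref{three}. Hence $|b|\geq d-1$. In a balanced point at most one free coordinate can then have the sign of $b$. This leaves at most $d+1\leq r+1$ points.
\end{proof}

\section*{Appendix: Construction of the calibrations}

\begin{proof}[Proof of Lemma~\ref{coarse}]
Let first $r=3$, with the junction at the origin and the legs numbered anticlockwise. Put $t_k=\langle z,\nu_k\rangle$. The map $(t_0,t_1,t_2)$ is admissible. We modify it in the three corners $\{t_k\geq\frac23\}$ of the triangle $C$, which are disjoint.

Fix $k$ and write $t=t_k$, $x=\langle z,\tau_k\rangle$, so that $t_{k\pm1}=-\frac t2\pm\frac{\sqrt3}2x$. Let $W_0$ be either of the functions $\frac{1-t}2$ and $\frac{t-1}2$, and set
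\[
V=\tfrac12|x|+\tfrac13\big(\tfrac9{10}-t\big)\,,\qquad
W=\max\Big\{\min\{W_0,-V\},\ \min\big\{\tfrac{\sqrt3}2x,\max\{W_0,V\}\big\}\Big\}\,.
\]
In the corner we define $F_k=t$ and $F_{k\pm1}=-\frac t2\pm W$.

On $C\cap\{t=\frac23\}$ we have $|x|\leq\frac1{3\sqrt3}$, and hence $V>\frac{\sqrt3}2|x|$. So $W=\frac{\sqrt3}2x$ near this segment, and $F$ is well defined and locally Lipschitz in a neighbourhood of $C$. In the coordinates $(x,t)$, the gradient of $W$ is almost everywhere one of
\[
\big(\tfrac{\sqrt3}2,0\big)\,,\qquad\big(0,\pm\tfrac12\big)\,,\qquad\big(\pm\tfrac12,\pm\tfrac13\big)\,.
\]
Each of these vectors is within distance $1$ of both $(0,\frac12)$ and $(0,-\frac12)$. So the three components are locally $1$--Lipschitz, and since they add up to zero $F$ is admissible. Near $v_k=(0,1)$ we have $V<-|W_0|$, so that $W=W_0$. There one of $F_{k\pm1}$ is constant and the other is $\frac12-t$. This is~\eqref{twophase}, and the choice of $W_0$ decides which one is constant. Finally $F_k=t_k$ along the $k$--th leg.

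For $r>3$ we use this construction around each junction $c_k$. The components for the left, the vertical and the right edge are assigned to the indices $0$, $k$ and $r-1$, and all other components are constant. On the two edges which are not vertical we choose $W_0$ so that the $k$--th component becomes constant. At distance $1$ from either end of $[c_k,c_{k+1}]$, the differential is then $(e_{r-1}-e_0)\otimes\frac14(c_{k+1}-c_k)$. We extend the map affinely along the edge in between. Adding constants from left to right, we obtain an admissible map in a neighbourhood of $\Tr_r$.

In all cases, orient the edges away from $c_1$. Along each edge, the sum of the components of the leaves beyond it has derivative $1$. Therefore $\sum_kF_k(v_k)=\sum_k\big(F_k(v_k)-F_k(c_1)\big)=\ell$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{row}]
We define the maps for $y\geq0$, and extend them to $y<0$ as functions of $x$ alone. Let $\xi_+=e^{\im(\pi/6+\alpha)}$ and $\xi_-=e^{\im(5\pi/6+\alpha)}$. Let $\mathcal{A}_+$ be the short arc of the unit circle from $1$ to $\xi_+$, and $\mathcal{A}_-$ the short arc from $\xi_-$ to $-1$. For $z=x+\im y$ put
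\[
\rho(z)=\max\Big\{\max_{\xi\in\mathcal{A}_+\cup\mathcal{A}_-}\langle z,\xi\rangle,\ \tfrac12|x|+\tfrac{13}{25}y\Big\}\,.
\]
The function $\rho$ is $1$--Lipschitz, $|x|\leq\rho(z)\leq|z|$, and $\rho(\pm1+\im y)>1$ for $y>0$. Since $\xi_++\xi_-=\im e^{\im\alpha}$ and $\xi_+-\xi_-=\sqrt3e^{\im\alpha}$, we have
\[
\sigma_j(z):=2-\langle z-z_j,\im e^{\im\alpha}\rangle=2-\langle z-(j-1),\xi_+\rangle-\langle z-j,\xi_-\rangle\,.
\]
In particular
\begin{equation}\tag{A.1}\label{cap}
\sigma_j(z)\geq\big(1-\rho(z-j+1)\big)+\big(1-\rho(z-j)\big)\,.
\end{equation}

We treat the two kinds of maps together. For $g^\alpha$ let $\eta=0$. For $\hat g$ let $\alpha=0$ and
\[
\eta=\big(\varepsilon^2(2-y)-\varepsilon\dist(x,\{1,\ldots,m-1\})\big)^+
\]
with a small $\varepsilon>0$. In both cases let $\sigma=\sigma_j-\eta$ in the $j$--th column, and define
\[
h_j(z)=\big(\min\{1-\rho(z-j),\,\sigma(z)\}\big)^+\,,\qquad g=\big(h_0+\min\{\sigma,0\},\ h_1,\ldots,h_m\big)\,.
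\]

\smallskip
\emph{Values and continuity.} For $\alpha=0$ all the $\sigma_j$ are equal to $2-\frac{\sqrt3}2-y$, and $1.13<2-\frac{\sqrt3}2<1.14$. So, for small $\alpha_0$ and $\varepsilon$, we have $\sigma>1$ near $[0,m]\times[0,\frac1{10}]$. This gives (a). It also shows that $g$ does not depend on $\sigma$ there. Hence $g^\alpha$ is locally Lipschitz in $\{y<\frac32\}\setminus\Gamma$, while $\hat g$ is Lipschitz everywhere. If $y\geq\frac54$ and $|\alpha x|\leq\frac1{50}$, then $\sigma<0$, which gives the formula in (b). For $y\geq2$ we have $\eta=0$, so $\hat g=g^0$ there.

\smallskip
\emph{Gradients of the partial sums.} Almost everywhere $|\nabla\sigma|\leq1$, and $|\nabla\sigma|^2=1-\varepsilon^2+\varepsilon^4<1$ where $\eta>0$. So each $h_j$, and also $\min\{\sigma,0\}$, has gradient of norm at most $1$. Where $\sigma\leq0$ all the $h_j$ vanish, and $h_j=0$ for $|x-j|\geq1$. It only remains to estimate $\nabla(h_{j-1}+h_j)$ at almost every point $z$ where both terms are positive. At such a point $j-1<x<j$.

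We claim that there $h_{j-1}=1-\rho(z-j+1)$ and $h_j=1-\rho(z-j)$. If $\eta(z)=0$ this follows from~\eqref{cap}. If $\eta(z)>0$, then $y<2$ and $x$ is within $2\varepsilon$ of an integer. Since $\rho(\pm1+\im y)>1$ for $y\in[\frac1{10},2]$, for small $\varepsilon$ both terms can be positive only if $y<\frac1{10}$. Then $\sigma>1$, and the claim follows again.

After a translation we may take $j=1$. We have to prove that
\[
|\nabla\rho(z)+\nabla\rho(z-1)|\leq1\qquad\text{if }\ 0<x<1,\ y>0,\ \rho(z)<1,\ \rho(z-1)<1\,.
\]
For small $\alpha_0$ we have $\sin(\frac\pi6+\alpha_0)<\frac{13}{25}$. So $\nabla\rho(z)$ either lies in $\mathcal{A}_+$ or equals $(\frac12,\frac{13}{25})$. Likewise $\nabla\rho(z-1)$ either lies in $\mathcal{A}_-$ or equals $(-\frac12,\frac{13}{25})$. If both lie on the arcs, they form an angle of at least $120$ degrees, and we are done.

Suppose that $\nabla\rho(z)=(\frac12,\frac{13}{25})$; the other case is symmetric. Then $\frac x2+\frac{13}{25}y\geq\langle z,\xi_+\rangle$, which gives $x\leq y/15$ for small $\alpha_0$. Testing $\rho(z-1)<1$ with $(-\frac{24}{25},\frac7{25})\in\mathcal{A}_-$ gives $7y-24x<1$. Hence $y<\frac15$ and $x<\frac1{75}$. It follows that $\rho=|\cdot|$ near $z-1$, and that $\nabla\rho(z-1)=(-a,b)$ with $\frac12\leq a\leq1$ and $0\leq b\leq\frac14$. The sum of the two gradients has squared norm at most $\frac14+\big(\frac{13}{25}+\frac14\big)^2<1$.

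\smallskip
\emph{The strict bound for $\hat g$.} Consider a small neighbourhood of the slit on the line $x=j$. There $\eta>0$, the functions $h_l$ with $l\neq j$ vanish, and $\rho(z-j)=\frac12|x-j|+\frac{13}{25}y$. So the gradient of any partial sum is almost everywhere $0$, $(\pm\frac12,-\frac{13}{25})$ or $\nabla\sigma$. The norms of these vectors are bounded by a constant less than $1$. This proves (c) for small $\gamma$.
\end{proof}

\end{document}
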